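\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\bfx{\mathbf{x}}
\newcommand\bfy{\mathbf{y}}
\newcommand\bfv{\mathbf{v}}
\newcommand\bfd{\mathbf{d}}
\newcommand\bfL{\mathbf{L}}
\newcommand\Xset{\mathcal{X}}
\newcommand\Yset{\mathcal{Y}}
\newcommand\Gest{\mathcal{G}}
\newcommand\Vmax{\mathsf{V}_{\max}}
\newcommand\Qcorr{Q_{\mathrm{corr}}}
\newcommand\eqdef{\overset{\text{\tiny def}}{=}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

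\title{A Short Convergence Proof for Stochastic Frank-Wolfe in\\
Wasserstein Distributionally Robust Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Villuendas, Besan\c{c}on and Malick (July 2026). It states that momentum stochastic Frank-Wolfe, with a fixed sampling budget $S$, minimizes a smoothed Wasserstein distributionally robust objective at the rate $\Qcorr/\sqrt[3]{t+9}$. As printed, the statement is false because the gradient estimator is biased: we give a counterexample for every $S$. We then prove two corrected forms by one short induction. For the unchanged algorithm, the bound holds with half the constant, plus a term of order $1/S$; a term of this order also appears in the authors' revised version. If one of the $S$ samples is drawn through an accept-reject test, this term disappears and the printed inequality holds for all $t$ and all $S$. The proof uses no earlier convergence theorem, no lemma on recursive sequences and no asymptotic expansion.
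\end{abstract}

\section{Introduction: robustness, sampling, and bias}

\subsection{Context}

We are given a loss $f(\bfx,\xi)$, where the decision $\bfx$ belongs to a convex set $\Xset\subset\R^n$ and the scenario $\xi$ to a set $\Xi\subset\R^d$, together with data $\widehat\xi_1,\dots,\widehat\xi_N\in\Xi$. Wasserstein distributionally robust optimization (WDRO) protects the decision against all distributions that can be reached from the data with a transport budget $\varrho$, for a ground cost $c$. Smoothing its dual at a temperature $\varepsilon>0$ (see \emph{e.g.} \citealp{azizian2023,wang2021}) gives the problem
\begin{equation}\label{eq:F}
\min_{\bfx\in\Xset,\ \lambda\geq0}\quad
F(\bfx,\lambda)\eqdef\lambda\varrho+\frac{\varepsilon}{N}\sum_{k=1}^N
\log\E_{\zeta\sim\nu_k}\left[\exp\left(\frac{f(\bfx,\zeta)-\lambda c(\widehat\xi_k,\zeta)}{\varepsilon}\right)\right],
\end{equation}
where $\nu_k$ is a Gaussian distribution around $\widehat\xi_k$, conditioned on $\Xi$.

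\citet{vbm} solve \eqref{eq:F} with the momentum stochastic Frank-Wolfe method of \citet{mokhtari2020}. They estimate $\nabla F$ from a mini-batch of $b$ data points, with $S$ weighted samples for each. Their main result (Theorem~1) asserts that, for any $b$ and $S$,
\begin{equation}\label{eq:claim}
\E\left[F(\bfx_t,\lambda_t)\right]-F^\star\leq\frac{\Qcorr}{\sqrt[3]{t+9}}
\end{equation}
for all $t\geq0$, where $F^\star$ is the optimal value and $\Qcorr$ is recalled in \eqref{eq:Qcorr} below. Their proof bounds the multiplier $\lambda$ by estimating $\partial_\lambda F$, bounds the variance by the delta method, and then invokes Theorem~4.12 of \citet{braun2025}, which presents the rate of \citet[Theorem~3]{mokhtari2020}. That rate is in turn derived from two one-step lemmas, a lemma on recursive sequences and a final induction.

The invoked result requires unbiased gradients, and the estimator is only asymptotically unbiased as $S\to\infty$. A revised version \citep{vbm2} takes the bias into account: it changes the sampling distribution and obtains the rate $t^{-1/3}$ up to an error of order $1/S$. That version is the closest work to ours, and the form of the correction is due to it.\footnote{Our account of the revised version is based on its first two sections. Unless stated otherwise, the numbers of the statements that we quote refer to the July 2026 version.} Other recent analyses of stochastic Frank-Wolfe aim at greater generality, with other step sizes: see \emph{e.g.} the Lyapunov framework of \citet{nazykov2024} and the compositional setting of \citet{chayti2026}.

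\subsection{Contributions and outline}

Inequality \eqref{eq:claim} cannot be proved as it stands. For every $S$, we exhibit an instance on which its left-hand side is at least $1$ at all times (Proposition~\ref{prop:counter}). One must therefore change either the bound or the sampling, and Theorem~\ref{thm:main} covers both options with the original step sizes and momentum terms.
\begin{itemize}
\item For the original algorithm, \eqref{eq:claim} holds with $\Qcorr/2$ in place of $\Qcorr$, plus an explicit term of order $1/S$.
\item If the first of the $S$ samples must pass an accept-reject test, \eqref{eq:claim} holds with $\Qcorr/2$ and no additional term.
\end{itemize}

Our main purpose is to make the proof short. It has three steps.
\begin{enumerate}
\item The bound on $\lambda$ follows from comparing $F(\bfx,\lambda)$ with $F(\bfx,0)$ by Jensen's inequality. No derivative is estimated.
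\item Two algebraic identities give the bias and the variance for both sampling rules. They replace the delta method, and give the printed variance bound with no unspecified factor.
\item We subtract the averaged bias from the search direction, so that it never enters the error recursion. A single induction then bounds the remaining error and the optimality gap together. This replaces the invoked theorem and its lemmas.
\end{enumerate}

Several ingredients are borrowed. The two one-step inequalities inside the induction are variants of Lemmas~1 and~2 of \citet{mokhtari2020}, and treating a gradient error as an inexact linear oracle is standard \citep{jaggi2013}. The first identity of step~2 is the usual decomposition for self-normalized importance sampling; for bounds of the same kind, see \citet[Theorem~2.1]{agapiou2017} and \citet[Lemma~1]{vbm2}. Removing the bias of a ratio estimator by one size-biased draw is an idea from survey sampling \citep{lahiri1951,midzuno1952}, which also underlies the method of \citet{cardoso2022}.

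Section~\ref{sec:framework} sets up the model and the estimators. Section~\ref{sec:sfw} states and proves the theorem, and Section~\ref{sec:counter} gives the counterexample. Appendix~\ref{app:gauss} contains a Gaussian computation, whose only role is to identify our constants with the printed ones.

\section{The smoothed robust framework}\label{sec:framework}

We first fix the assumptions, and then describe the gradient of $F$ and the two ways of sampling it. All norms on vectors are Euclidean.

\subsection{Assumptions and notation}

\begin{assumption}[On the sets]\label{ass:sets}
The set $\Xset$ is nonempty, convex and compact. The set $\Xi$ is compact with positive Lebesgue measure, and $\nu_k$ is $\mathcal{N}(\widehat\xi_k,\sigma^2\mathbf{I})$ conditioned on $\Xi$.
\end{assumption}

\citet{vbm} write the Gaussian without conditioning, but their bounds on $f$ and $c$ require the samples to lie in $\Xi$. Conditioning is what their Remark~1 proposes, and it is explicit in the revised version. Our counterexample works with or without it.

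\begin{assumption}[On the loss and the ground cost]\label{ass:f}
The functions $f$ and $c$ are measurable, $f(\cdot,\zeta)$ is convex and $\mathcal{C}^2$ for every $\zeta\in\Xi$, and
$\mu_c\norm{\xi-\zeta}^2\leq c(\xi,\zeta)\leq\bfL_c\norm{\xi-\zeta}^2$ on $\Xi\times\Xi$ for some $\mu_c,\bfL_c>0$. The constants
\[
\norm{f}_\infty\eqdef\sup_{\Xset\times\Xi}|f|,\qquad
C\eqdef\sup_{\Xset\times\Xi}\norm{\nabla_\bfx f},\qquad
C_c\eqdef\sup_{\Xi\times\Xi}c,
\]
which enter the definition of $\Qcorr$, are finite.
\end{assumption}

Writing $\bfy=(\bfx,\lambda)$, we set
\[
\ell_k(\bfy,\zeta)\eqdef f(\bfx,\zeta)-\lambda c(\widehat\xi_k,\zeta),\qquad
w_k(\bfy,\zeta)\eqdef e^{\ell_k(\bfy,\zeta)/\varepsilon},\qquad
M\eqdef\sqrt{C^2+C_c^2}.
\]
Thus $\ell_k$ is convex in $\bfy$ and $\norm{\nabla_\bfy\ell_k}\leq M$. We denote by $\pi_{k,\bfy}$ the probability distribution whose density with respect to $\nu_k$ is proportional to $w_k(\bfy,\cdot)$.

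\subsection{Gradient of the robust objective and its estimators}

The next proposition is standard, and we include its proof to be self-contained.

\begin{proposition}[Gradient and convexity]\label{prop:convex}
Under Assumptions~\ref{ass:sets} and~\ref{ass:f}, for all $\bfy,\bfy'\in\Xset\times\R_+$,
\begin{equation}\label{eq:grad}
\nabla F(\bfy)=(0,\varrho)+\frac1N\sum_{k=1}^N g_k(\bfy),
\qquad g_k(\bfy)\eqdef\E_{\zeta\sim\pi_{k,\bfy}}\left[\nabla_\bfy\ell_k(\bfy,\zeta)\right],
\end{equation}
and $F(\bfy')\geq F(\bfy)+\langle\nabla F(\bfy),\bfy'-\bfy\rangle$.
\end{proposition}

\begin{proof}
Since $w_k$ and $\nabla_\bfy\ell_k$ are bounded, we may differentiate under the expectation, which gives \eqref{eq:grad}. By Jensen's inequality and the convexity of $\ell_k$,
\[
\varepsilon\log\frac{\E_{\nu_k}[w_k(\bfy',\zeta)]}{\E_{\nu_k}[w_k(\bfy,\zeta)]}
=\varepsilon\log\E_{\pi_{k,\bfy}}\left[e^{(\ell_k(\bfy',\zeta)-\ell_k(\bfy,\zeta))/\varepsilon}\right]
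\geq\langle g_k(\bfy),\bfy'-\bfy\rangle .
\]
Average over $k$ and add $(\lambda'-\lambda)\varrho$.
\end{proof}

To estimate \eqref{eq:grad}, draw a uniform subset $\mathcal{J}\subseteq\{1,\dots,N\}$ of size $b$. Then draw independent samples $\zeta^{(k)}_s$, for $k\in\mathcal{J}$ and $1\leq s\leq S$, and set
\begin{equation}\label{eq:estimator}
\Gest(\bfy)\eqdef(0,\varrho)+\frac1b\sum_{k\in\mathcal{J}}G_k,
\qquad
G_k\eqdef\frac{\sum_{s=1}^S w_k(\bfy,\zeta^{(k)}_s)\,\nabla_\bfy\ell_k(\bfy,\zeta^{(k)}_s)}{\sum_{s=1}^S w_k(\bfy,\zeta^{(k)}_s)} .
\end{equation}
We use this formula with either of two sampling rules.
\begin{itemize}
\item \emph{Plain sampling}: every $\zeta^{(k)}_s$ has distribution $\nu_k$. This is the rule of \citet{vbm}.
\item \emph{Tilted sampling}: the same, except that $\zeta^{(k)}_1$ has distribution $\pi_{k,\bfy}$. To produce it, draw $\zeta\sim\nu_k$, accept it with probability $w_k(\bfy,\zeta)e^{-\norm{f}_\infty/\varepsilon}\leq1$, and repeat until acceptance.
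\end{itemize}

\section{Momentum Frank-Wolfe for the smoothed problem}\label{sec:sfw}

This section recalls the algorithm and then analyzes it, for both sampling rules at once.

\subsection{The algorithm}

The method runs on the compact convex set
\[
\Yset\eqdef\Xset\times[0,\lambda_{\max}],\qquad\lambda_{\max}\eqdef\frac{2\norm{f}_\infty}{\varrho-m},
\]
where $m$ is the first of the following two constants.

\begin{assumption}[On the sampling distributions]\label{ass:moments}
The numbers $m<\varrho$ and $\Gamma$ satisfy, for all $k$ and all $\bfy\in\Yset$,
\[
\E_{\nu_k}\big[c(\widehat\xi_k,\zeta)\big]\leq m
\qquad\text{and}\qquad
\E_{\nu_k}\big[w_k(\bfy,\zeta)^2\big]\leq\Gamma\,\big(\E_{\nu_k}[w_k(\bfy,\zeta)]\big)^2 .
\]
\end{assumption}

For convex $\Xi$, this follows from the hypothesis $\varrho>\bfL_c\sigma^2d$ of \citet{vbm}, with exactly their constants (Lemma~\ref{lem:gauss} in Appendix~\ref{app:gauss}):
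\begin{equation}\label{eq:printed}
m=\bfL_c\sigma^2d,\qquad
\Gamma=e^{4\norm{f}_\infty/\varepsilon}
\left(1+\frac{4\lambda_{\max}\mu_c\sigma^2}{\varepsilon}\right)^{-d/2}
\left(1+\frac{2\lambda_{\max}\bfL_c\sigma^2}{\varepsilon}\right)^{d}.
\end{equation}
For any $\Xi$, a valid $\Gamma$ exists as soon as a valid $m$ does (Remark~\ref{rem:cost}).\footnote{For nonconvex $\Xi$, the condition $\varrho>\bfL_c\sigma^2d$ does not even ensure that $F$ is bounded below. With $\Xi=\{0\}\cup[2,3]$, a single data point $0$, $c(\xi,\zeta)=(\xi-\zeta)^2$, $\sigma=1$ and $\varrho=2$, we have $F(\bfx,\lambda)\leq\norm{f}_\infty-2\lambda$.}

\begin{algorithm}[ht]
\caption{\emph{Momentum stochastic Frank-Wolfe}}\label{alg:sfw}
\begin{algorithmic}
\Require $\bfy_0\in\Yset$, step sizes $\alpha_t=2/(t+7)$, momentum terms $\beta_t=4/(t+8)^{2/3}$
\For{$t=0,1,\dots$}
\State draw $\Gest(\bfy_t)$ as in \eqref{eq:estimator}, with fresh samples
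\State $\bfd_t\gets(1-\beta_t)\bfd_{t-1}+\beta_t\Gest(\bfy_t)$\Comment{$\beta_0=1$, so $\bfd_{-1}$ is not needed}
\State $\bfv_t\gets$ a minimizer of $\langle\bfd_t,\cdot\rangle$ over $\Yset$
\State $\bfy_{t+1}\gets\bfy_t+\alpha_t(\bfv_t-\bfy_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

We first check that nothing is lost by running Algorithm~\ref{alg:sfw} on $\Yset$.

\begin{proposition}[Bound on the multiplier]\label{prop:lambda}
Under Assumptions~\ref{ass:sets}--\ref{ass:moments}, the minimum $F^\star$ of $F$ over $\Xset\times\R_+$ is attained at some $\bfy^\star\in\Yset$.
\end{proposition}

\begin{proof}
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\varepsilon\log\E_{\nu_k}[w_k]\geq\E_{\nu_k}[\ell_k]\geq-\norm{f}_\infty-\lambda m .
\end{equation}
For $\lambda\geq\lambda_{\max}$, it follows that $F(\bfx,\lambda)\geq\lambda(\varrho-m)-\norm{f}_\infty\geq\norm{f}_\infty\geq F(\bfx,0)$. Hence a minimizer of the continuous function $F$ on the compact set $\Yset$ is a global one.
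\end{proof}

\begin{remark}\label{rem:cost}
On $\Yset$, inequality \eqref{eq:jensen} yields $w_k\leq e^{\norm{f}_\infty/\varepsilon}\leq e^{\varrho\lambda_{\max}/\varepsilon}\,\E_{\nu_k}[w_k]$. So $\Gamma=e^{\varrho\lambda_{\max}/\varepsilon}$ is always valid, and the same quantity bounds the expected number of trials for one tilted sample. This cost does not grow with $t$, but it can be prohibitive when $\varepsilon$ is small.
\end{remark}

Let $D$ be the diameter of $\Yset$ and let $\bfL_F$ be a Lipschitz constant of $\nabla F$ on $\Yset$.\footnote{If there is none, all the bounds below are void. There is one whenever $\nabla^2_\bfx f$ is bounded on $\Xset\times\Xi$. Indeed, the Jacobian of $g_k$ is $\E_{\pi_{k,\bfy}}[\nabla^2_\bfy\ell_k]+\mathrm{Cov}_{\pi_{k,\bfy}}(\nabla_\bfy\ell_k)/\varepsilon$, so one can take $\bfL_F=\sup\norm{\nabla^2_\bfx f}+M^2/\varepsilon$.} Define
\[
\Vmax\eqdef\frac{4M^2\Gamma}{bS}+\frac{N-b}{b(N-1)}M^2,
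\qquad
H\eqdef\sqrt{16\Vmax+2\bfL_F^2D^2},
\]
where the second term of $\Vmax$ is read as $0$ if $N=1$. With the values \eqref{eq:printed}, the constant of \citet{vbm} is
\begin{equation}\label{eq:Qcorr}
\Qcorr\eqdef\max\left\{\sqrt[3]{9}\,\big(F(\bfy_0)-F^\star\big),\
\frac{\bfL_FD}{2}+2D\max\big\{3\norm{\nabla F(\bfy_0)},H\big\}\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sets}--\ref{ass:moments} hold, and let $1\leq b\leq N$ and $S\geq1$. Set $B\eqdef2M\Gamma/S$ for plain sampling and $B\eqdef0$ for tilted sampling. The iterates of Algorithm~\ref{alg:sfw} lie in $\Yset$ and satisfy, for all $t\geq0$,
\[
\E\left[F(\bfy_t)\right]-F^\star\leq\frac{Q}{\sqrt[3]{t+9}}+DB,
\qquad
Q\eqdef\max\left\{\sqrt[3]{9}\,\big(F(\bfy_0)-F^\star\big),\,DH\right\}\leq\frac{\Qcorr}{2}.
\]
In particular, \eqref{eq:claim} holds for all $t$ with tilted sampling. With plain sampling, it holds as long as $4DM\Gamma\sqrt[3]{t+9}\leq S\Qcorr$.
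\end{theorem}

The proof uses the estimator only through the next lemma.

\begin{lemma}[Bias and variance]\label{lem:estimator}
In the setting of Theorem~\ref{thm:main}, for every $\bfy\in\Yset$,
\[
\norm{\E[\Gest(\bfy)]-\nabla F(\bfy)}\leq B
\qquad\text{and}\qquad
\E\norm{\Gest(\bfy)-\E[\Gest(\bfy)]}^2\leq\Vmax .
\]
\end{lemma}

\begin{proof}
\emph{One data point.} Fix $k$ and $\bfy$, and drop them from the notation. In this step, $\E$ refers to plain sampling and $\widetilde\E$ to tilted sampling. Put $\omega\eqdef w/\E_\nu[w]$, $\theta\eqdef\sqrt{\Gamma/S}$, and
\[
W\eqdef\frac1S\sum_{s=1}^S\omega(\zeta_s),\qquad
A\eqdef\frac1S\sum_{s=1}^S\omega(\zeta_s)\nabla\ell(\zeta_s)=WG,\qquad
\Delta\eqdef G-g .
\]
Under plain sampling, $W$ and $A$ are averages of i.i.d.\ terms with means $1$ and $g$. Since $\E_\nu[\omega^2]\leq\Gamma$, we have $\norm{1-W}_{L^2}\leq\theta$ and $\norm{A-g}_{L^2}\leq M\theta$. Moreover $\norm{G}\leq M$ and $\norm{g}\leq M$, because both are averages of values of $\nabla\ell$. The identities
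\[
\Delta=(A-g)+(1-W)G,\qquad W\Delta=(A-g)+(1-W)g
\]
therefore show that $\Delta$ and $W\Delta$ have $L^2$ norm at most $2M\theta$, and that $\E[W\Delta]=0$. By the Cauchy--Schwarz inequality,
\[
\norm{\E[\Delta]}=\norm{\E[(1-W)\Delta]}\leq2M\theta^2,
\qquad
\E\norm{\Delta}^2\leq4M^2\theta^2 .
\]
Tilted sampling has density $\omega(\zeta_1)$ with respect to plain sampling. When we integrate a symmetric function of the samples, we may replace this density by its symmetrization $W$. Hence
\[
\widetilde\E[\Delta]=\E[W\Delta]=0,
\qquad
\widetilde\E\norm{\Delta}^2=\E\langle W\Delta,\Delta\rangle\leq4M^2\theta^2 .
\]
Under either rule, $G_k$ thus has bias at most $B$ and variance at most $4M^2\Gamma/S$.

\emph{The mini-batch.} The bias of $\Gest$ is the average of the $N$ individual biases, so its norm is at most $B$. Given $\mathcal{J}$, the $G_k$ are independent, so the conditional variance of $\Gest$ is at most $4M^2\Gamma/(bS)$. Up to the shift $(0,\varrho)$, its conditional mean is the average of $b$ draws without replacement among the means of $G_1,\dots,G_N$. One draw has variance $\kappa\leq M^2$, and two distinct draws have covariance $-\kappa/(N-1)$, since the sum of all $N$ draws is constant. The conditional mean therefore has variance $\kappa(N-b)/(b(N-1))$. Adding the two contributions gives at most $\Vmax$.
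\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The iterates stay in $\Yset$ by convexity. The bound $Q\leq\Qcorr/2$ follows from $F(\bfy_0)-F^\star\leq D\norm{\nabla F(\bfy_0)}$ and $\sqrt[3]{9}\leq3$.

Let $\mathcal{F}_t$ be generated by the draws made before iteration $t$. By Lemma~\ref{lem:estimator},
\[
\Gest(\bfy_t)=\nabla F(\bfy_t)+r_t+\eta_t,
\qquad\norm{r_t}\leq B,\qquad\E[\eta_t\mid\mathcal{F}_t]=0,\qquad\E\norm{\eta_t}^2\leq\Vmax,
\]
where the bias $r_t$ is $\mathcal{F}_t$-measurable. The averaged bias $\bar r_t\eqdef(1-\beta_t)\bar r_{t-1}+\beta_tr_t$ is a convex combination of $r_0,\dots,r_t$, so $\norm{\bar r_t}\leq B$. Set
\[
e_t\eqdef\bfd_t-\bar r_t-\nabla F(\bfy_t),\qquad
h_t\eqdef\E[F(\bfy_t)]-F^\star-DB,\qquad
\tau_t\eqdef(t+9)^{-1/3}.
\]
We show by induction that
\begin{equation}\label{eq:induction}
\E\norm{e_t}^2\leq\tfrac13H^2\tau_t^2
\qquad\text{and}\qquad
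h_t\leq Q\tau_t .
\end{equation}
For $t=0$, the first bound holds because $e_0=\eta_0$, $\Vmax\leq H^2/16$ and $3\cdot9^{2/3}<16$. The second holds by the definition of $Q$.

Assume \eqref{eq:induction} at time $t$, and write $\tau=\tau_t$, $\alpha=\alpha_t$ and $\beta=\beta_{t+1}=4\tau^2$. Then
\begin{equation}\label{eq:steps}
(1-\beta)\alpha\leq2\tau^3\leq\alpha\leq\tfrac23\tau,
\qquad
\tau_{t+1}=(1+\tau^3)^{-1/3}\,\tau\geq\left(1-\tfrac13\tau^3\right)\tau .
\end{equation}
The first two inequalities come from $(1-2\tau^3)\alpha=2\tau^3$ and $\beta\geq2\tau^3$. The third is $27(t+9)\leq(t+7)^3$, and the last is Bernoulli's inequality.

\emph{The error.} The updates of $\bfd_t$ and $\bar r_t$ give
\[
e_{t+1}=(1-\beta)e_t+\beta z+\beta\eta_{t+1},
\qquad
z\eqdef\frac{1-\beta}{\beta}\big(\nabla F(\bfy_t)-\nabla F(\bfy_{t+1})\big),
\]
and $\norm{z}\leq(1-\beta)\alpha\bfL_FD/\beta\leq\bfL_FD\tau/2$ by \eqref{eq:steps}. The vectors $e_t$ and $z$ are $\mathcal{F}_{t+1}$-measurable, hence orthogonal to $\eta_{t+1}$ in $L^2$. By the convexity of $\norm{\cdot}^2$,
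\begin{align*}
\E\norm{e_{t+1}}^2
&\leq(1-\beta)\E\norm{e_t}^2+\beta\,\E\norm{z}^2+\beta^2\Vmax\\
&\leq\tfrac13(1-4\tau^2)H^2\tau^2+\big(\bfL_F^2D^2+16\Vmax\big)\tau^4
\leq\tfrac13(1-\tau^2)H^2\tau^2
\leq\tfrac13H^2\tau_{t+1}^2 .
\end{align*}

\emph{The gap.} The choice of $\bfv_t$ gives $\langle\bfd_t,\bfv_t-\bfy^\star\rangle\leq0$, so $\langle\nabla F(\bfy_t),\bfv_t-\bfy^\star\rangle\leq D(\norm{e_t}+B)$. Proposition~\ref{prop:convex} gives $\langle\nabla F(\bfy_t),\bfy^\star-\bfy_t\rangle\leq F^\star-F(\bfy_t)$. Insert the sum of these two bounds in the smoothness inequality
\[
F(\bfy_{t+1})\leq F(\bfy_t)+\alpha\langle\nabla F(\bfy_t),\bfv_t-\bfy_t\rangle+\tfrac12\alpha^2\bfL_FD^2
\]
and take expectations, to get
\[
h_{t+1}\leq(1-\alpha)h_t+\alpha D\left(\E\norm{e_t}+\tfrac12\alpha\bfL_FD\right).
\]
By \eqref{eq:induction}, \eqref{eq:steps} and $\bfL_FD\leq H/\sqrt2$, the last parenthesis is at most $\big(\tfrac1{\sqrt3}+\tfrac1{3\sqrt2}\big)H\tau\leq\tfrac56H\tau$. Since $DH\leq Q$, we conclude that
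\[
h_{t+1}\leq\left(1-\tfrac16\alpha\right)Q\tau\leq\left(1-\tfrac13\tau^3\right)Q\tau\leq Q\tau_{t+1}.\qedhere
\]
\end{proof}

\section{Illustration: plain sampling need not converge}\label{sec:counter}

We now show that the term $DB$ cannot be dropped for plain sampling. In the instance below, the robust objective is dominated by scenarios near the end of an interval, and $S$ samples reach them too rarely.

\begin{proposition}[Counterexample]\label{prop:counter}
For every $S\geq1$, there is an instance satisfying the hypotheses of \citet[Theorem~1]{vbm}, and those of Theorem~\ref{thm:main}, on which $\Qcorr$ is finite and Algorithm~\ref{alg:sfw} with plain sampling has $\E[F(\bfy_t)]-F^\star\geq1$ for all $t\geq0$.
\end{proposition}

\begin{proof}
Take $n=d=N=b=1$, $\Xi=[0,1]$, $\widehat\xi_1=0$, $c(\xi,\zeta)=(\xi-\zeta)^2$, $\varepsilon=\sigma=1$ and $\varrho=2$. Then $\varrho>\bfL_c\sigma^2d=1$. For independent $\zeta_1,\dots,\zeta_S\sim\nu_1$, define $\delta\in(0,1/3)$, and then $q$ and $R$, by
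\[
\E\Big[\max_s\zeta_s\Big]=1-3\delta,\qquad
q\eqdef\nu_1\big([1-\delta,1]\big)>0,\qquad
R\eqdef\frac{1-\log q}{\delta^2}.
\]
Let $\Xset=[0,R]$, $x_0=R$ and $f(x,\zeta)=x(\zeta-1+2\delta)$, with any admissible $\lambda_0$. The loss is a polynomial and is linear in $x$, so the assumptions hold and all the constants are finite.

The $x$-component of $\Gest$ is a weighted average of the current samples, minus $1-2\delta$. This average lies between $0$ and the largest sample. Since the momentum weights are deterministic, the $x$-component of $\bfd_t$ is $Z_t-(1-2\delta)$, with $Z_t\geq0$ and $\E[Z_t]\leq1-3\delta$. By Markov's inequality, this component is negative with probability at least
\[
1-\frac{1-3\delta}{1-2\delta}\geq\delta .
\]
In that event, the $x$-component of $\bfv_t$ equals $R$. By induction, $\E[x_t]\geq\delta R$ for all $t$.

On the other hand, keeping only the scenarios $\zeta\in[1-\delta,1]$ gives, for all $x,\lambda\geq0$,
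\[
F(x,\lambda)=\log\E_{\nu_1}\left[e^{f(x,\zeta)+\lambda(2-\zeta^2)}\right]\geq\delta x+\log q .
\]
Hence $\E[F(\bfy_t)]\geq\delta^2R+\log q=1$, whereas $F^\star\leq F(0,0)=0$.
\end{proof}

The same proof applies to the unconditioned Gaussian, after replacing $\zeta$ by $\min\{|\zeta|,1\}$ in the definitions of $\delta$ and $f$.

\section{Conclusion}

The analysis of momentum stochastic Frank-Wolfe for smoothed WDRO reduces to Jensen's inequality, two identities for a ratio estimator, and one induction. The rate \eqref{eq:claim} fails for the original sampling rule. It holds, with half the constant, once we add a bias term or tilt a single sample. We do not claim that the order $1/S$ of the bias term is optimal, and we have not studied how to draw the tilted sample efficiently for small $\varepsilon$.

\appendix

\section{Supporting lemma}\label{app:gauss}

\citet{vbm} compute the constants \eqref{eq:printed} by integrating over all of $\R^d$. We check that they remain valid after conditioning on a convex set. We use the log-concavity of the standard Gaussian measure $\gamma$ \citep{prekopa1971}: for compact convex sets $K,K'\subset\R^d$,
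\begin{equation}\label{eq:prekopa}
\gamma(K)\,\gamma(K')\leq\gamma\left(\tfrac12K+\tfrac12K'\right)^2 .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let Assumptions~\ref{ass:sets} and~\ref{ass:f} hold. If $\Xi$ is convex and $\varrho>\bfL_c\sigma^2d$, then Assumption~\ref{ass:moments} holds with the values \eqref{eq:printed}.
\end{lemma}

\begin{proof}
Fix $k$, and let $K\eqdef(\Xi-\widehat\xi_k)/\sigma$ and $T\eqdef\norm{\zeta-\widehat\xi_k}^2/(2\sigma^2)$. For $u\geq0$, a change of variables gives
\[
\E_{\nu_k}\left[e^{-uT}\right]=(1+u)^{-d/2}p(u),
\qquad
p(u)\eqdef\frac{\gamma(\sqrt{1+u}\,K)}{\gamma(K)} .
\]
The set $K$ is convex and contains $0$, so $p$ is nondecreasing, with $p(0)=1$. Thus $\E_{\nu_k}[e^{-uT}]\geq(1+u)^{-d/2}$, with equality at $u=0$. Comparing the derivatives at $0$ gives $\E_{\nu_k}[T]\leq d/2$, and hence $\E_{\nu_k}[c(\widehat\xi_k,\zeta)]\leq\bfL_c\sigma^2d$.

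Next, apply \eqref{eq:prekopa} with $K'=\sqrt{1+2u}\,K$. Since $\frac12(1+\sqrt{1+2u})\leq\sqrt{1+u}$, we get $p(2u)\leq p(u)^2$. Choose $u=2\lambda\mu_c\sigma^2/\varepsilon$ and $u'=2\lambda\bfL_c\sigma^2/\varepsilon\geq u$, so that $uT\leq\lambda c(\widehat\xi_k,\zeta)/\varepsilon\leq u'T$ and $p(2u)\leq p(u')^2$. Then
\[
\frac{\E_{\nu_k}[w_k^2]}{(\E_{\nu_k}[w_k])^2}
\leq e^{4\norm{f}_\infty/\varepsilon}\,\frac{\E_{\nu_k}[e^{-2uT}]}{(\E_{\nu_k}[e^{-u'T}])^2}
\leq e^{4\norm{f}_\infty/\varepsilon}\,(1+2u)^{-d/2}(1+u')^{d}.
\]
For $\lambda>0$, the logarithmic derivative of the right-hand side with respect to $\lambda$ is $\frac{d}{\lambda}\big(\frac{u'}{1+u'}-\frac{u}{1+2u}\big)\geq0$. Its maximum on $[0,\lambda_{\max}]$ is therefore its value at $\lambda_{\max}$, which is the constant $\Gamma$ of \eqref{eq:printed}.
\end{proof}

\end{document}
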